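# Second-order Kuhn-Tucker conditions with positive multipliers: general ordering cones and finite families of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study locally efficient solutions of twice continuously differentiable vector problems with finitely many inequality constraints. The order is given by any closed convex pointed cone with nonempty interior. For the Pareto order, Aghezzaf (1999) obtained a positive second-order multiplier for each critical direction, under a generalized Guignard condition imposed in all critical directions. We extend his theorem to all such cones, and require the condition only for the zero direction and for a dense subset of the directions in which it is not vacuous. If the first-order generalized Abadie condition also holds, then at most $\binom{p}{\lfloor p/2\rfloor}$ positive multipliers suffice for all critical directions together, where $p$ is the number of active constraints. For the Pareto order and Lipschitz Hessians, we prove that the Abadie condition follows from a Kawasaki-type Guignard condition in the critical directions. Finiteness can fail in this last result if the Hessians are only Hölder continuous. It can also fail under Aghezzaf's hypothesis alone, even for polynomial data.

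**Keywords:** Multiobjective programming, efficient solutions, ordering cones, second-order necessary conditions, positive multipliers, second-order constraint qualification

## 1. Introduction

This paper concerns second-order necessary conditions in which every objective has a positive weight. Building on Kawasaki (1988) and Maeda (1994), Aghezzaf (1999, Theorem 3.2) proved such a condition for Pareto efficient solutions. He assumed a second-order generalized Guignard constraint qualification in every critical direction. Maeda (2004) treated $C^{1,1}$ data under a condition of the Abadie type. Huy, Kim and Tuyen (2016), Feng and Li (2019) and Chen et al. (2024) use other Abadie-type conditions and also allow less smooth data, but they assume proper efficiency. In all these theorems the multiplier is chosen anew for each direction, and the statements allow the weights to degenerate as the direction varies.

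For one objective, it is classical that the vertices of the multiplier set suffice under the Mangasarian-Fromovitz condition (see Haeser, 2017). Vertices can also be used under metric subregularity (see Gfrerer and Mordukhovich, 2015). A single multiplier suffices under suitable constant rank assumptions; see Andreani et al. (2026) for recent results. With several objectives, an extreme multiplier may give zero weight to some of them. With a nonpolyhedral order, there may also be infinitely many extreme multipliers.

We obtain the following results for $C^2$ data and locally efficient solutions. None of them assumes proper efficiency or metric subregularity.

1. Aghezzaf's theorem holds for every closed convex pointed ordering cone with nonempty interior. Apart from the zero direction, the qualification is needed only on a dense subset of the directions in which it is not vacuous. The hypothesis is strictly weaker even for the Pareto order (Theorem 3.2 and Example 3.1).
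2. If the first-order generalized Abadie condition holds as well, then at most $\binom{p}{\lfloor p/2\rfloor}$ positive multipliers suffice, where $p$ is the number of active constraints. The bound depends neither on the cone nor on the number of objectives, and the multipliers come from a finite list chosen from first-order data (Theorem 3.3). For $C^2$ data, this weakens the Abadie-type hypothesis of Maeda (2004), taken in all critical directions, and strengthens the conclusion.
3. For Lipschitz Hessians and a class of cones that includes the polyhedral and Lorentz cones, the Abadie condition follows from conditions of the Guignard type (Theorem 4.2). For Lipschitz Hessians and the Pareto order, Aghezzaf's own hypothesis gives a finite family in two cases, one of which is the unconstrained problem (Theorem 4.3).

Aghezzaf's hypothesis alone does not give a finite family in general (Example 4.2). The bound in item 2 must grow exponentially with $p$, but we do not claim that it is optimal.

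Section 2 introduces the problem and its multipliers. Section 3 gives the necessary conditions in primal, dual and finite form. Section 4 gives sufficient conditions for the hypotheses and for finiteness, together with the counterexamples.

## 2. Preliminaries

Let $f:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable. Let $D\subset\mathbb R^l$ be a closed convex pointed cone with nonempty interior, and put
$$D^*=\{\lambda\mid \lambda\cdot d\ge0\ \text{ for all } d\in D\}.$$
The interior of $D^*$ consists of the functionals that are positive on $D\setminus\{0\}$. We write $\operatorname{ext}D$ for the set of unit generators of the extreme rays of $D$.

In finite dimensions, every element of a closed convex pointed cone is a finite sum of generators of its extreme rays (Rockafellar, 1970, Theorem 18.5). Hence a vector $\lambda\in D^*$ lies outside $\operatorname{int}D^*$ exactly when $\lambda\cdot e=0$ for some $e\in\operatorname{ext}D$.

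Our problem is
$$(P)\qquad D\text{-}\min f(x),\qquad x\in A=\{x\in\mathbb R^n\mid g_j(x)\le0,\ j=1,\dots,m\}.$$

DEFINITION 2.1 *A point $\bar x\in A$ is a locally efficient solution of $(P)$ if it has a neighbourhood containing no $x\in A$ with $f(x)-f(\bar x)\in-D\setminus\{0\}$.*

We fix $\bar x\in A$. Derivatives written without a base point are evaluated at $\bar x$. Put $E=\{j\mid g_j(\bar x)=0\}$, $p=|E|$, and
$$\begin{aligned}
K_1&=\{y\mid \nabla f\,y\in-D,\ \ \nabla g_j\,y\le0\ (j\in E)\},\\
C&=\{y\mid \nabla f\,y=0,\ \ \nabla g_j\,y\le0\ (j\in E)\}.
\end{aligned}$$
The elements of $C$ are the *critical directions*. For $y\in C$, let $E(y)=\{j\in E\mid\nabla g_j\,y=0\}$.

DEFINITION 2.2 *The cone of multipliers is*
$$\Lambda=\{\nu=(\lambda,\mu)\in D^*\times\mathbb R^m_+\mid \nabla f^T\lambda+\nabla g^T\mu=0,\ \ \mu_j=0\ (j\notin E)\}.$$
*A multiplier is positive if $\lambda\in\operatorname{int}D^*$. The set of positive multipliers is denoted by $\Lambda^+$. The support of $\nu$ is $\{j\mid\mu_j>0\}$.*

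The cone $\Lambda$ is closed, convex and pointed. For $\nu\in\Lambda$, set
$$B_\nu(y,h)=\lambda\cdot\nabla^2f(y,h)+\mu\cdot\nabla^2g(y,h),\qquad q_\nu(y)=B_\nu(y,y).$$
If $y\in C$ and $\nu\in\Lambda$, then $\sum_j\mu_j\nabla g_j\,y=0$, and therefore
$$\mu_j=0\quad\text{for all } j\notin E(y).\tag{1}$$
We say that $\nu$ *serves* $y\in C$ if $\nu\in\Lambda^+$ and $q_\nu(y)\ge0$. By (1), the conclusion of Aghezzaf's theorem is that, for $D=\mathbb R^l_+$, every critical direction is served by some multiplier.

For each $I\subseteq E$ that is the support of a positive multiplier, choose one such multiplier $\nu^I$ arbitrarily. Let $\mathcal M$ be the set of these choices. It has at most $2^p$ elements, and it is chosen using only $D$, $E$ and the gradients at $\bar x$.

For $e\in\operatorname{ext}D$, define
$$\begin{aligned}
P^e&=\{(x,s)\in A\times\mathbb R\mid f(x)-f(\bar x)-se\in-D\},\\
Q^e&=\{x\mid (x,s)\in P^e\text{ for some }s\}.
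\end{aligned}$$
The set $P^e$ is the feasible set of the scalarization of Pascoletti and Serafini (1984). If $D=\mathbb R^l_+$ and $e$ is the $i$-th unit vector, then $Q^e$ is Maeda's set
$$Q^i=\{x\in A\mid f_k(x)\le f_k(\bar x),\ k\ne i\}.$$
Since $D$ is pointed, local efficiency of $\bar x$ implies
$$s\ge0\quad\text{whenever }(x,s)\in P^e\text{ and }x\text{ is near }\bar x.\tag{2}$$

DEFINITION 2.3 *The tangent cone $T_1(S,a)$ to a set $S$ at $a\in S$ consists of the vectors $y$ for which there are $a^k\in S$ and $t_k\to0^+$ with $a^k=a+t_ky+o(t_k)$.*

LEMMA 2.1 *Let $\nu\in\Lambda$ and $e\in\operatorname{ext}D$ satisfy $\lambda\cdot e=0$. Then the function*
$$\psi_\nu(x)=\lambda\cdot(f(x)-f(\bar x))+\mu\cdot g(x)$$
*is nonpositive on $Q^e$, and $q_\nu\le0$ on $T_1(Q^e,\bar x)$.*

Proof. For $(x,s)\in P^e$, we have $\lambda\cdot(f(x)-f(\bar x))\le s\,\lambda\cdot e=0$ and $\mu\cdot g(x)\le0$. The second assertion follows from the expansion $\psi_\nu(\bar x+v)=\frac12q_\nu(v)+o(\|v\|^2)$. ■

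## 3. Second-order necessary conditions

We begin with the second-order approximation sets, which go back to Kawasaki (1988).

DEFINITION 3.1 *The second-order tangent set $T_2(S,a)(y)$ consists of the vectors $z$ for which there are $a^k\in S$ and $t_k\to0^+$ with*
$$a^k=a+t_ky+\tfrac12t_k^2z+o(t_k^2).$$

We have $T_2(S,a)(0)=T_1(S,a)$. If $T_2(S,a)(y)$ is nonempty, then $y\in T_1(S,a)$. Put
$$F(y,z)=\nabla f\,z+\nabla^2f(y,y),\qquad G_j(y,z)=\nabla g_j\,z+\nabla^2g_j(y,y).$$

DEFINITION 3.2 *For $y\in C$ and $e\in\operatorname{ext}D$, the second-order linearizing sets are*
$$\begin{aligned}
K_2(y)&=\{z\mid F(y,z)\in-D,\ \ G_j(y,z)\le0\ (j\in E(y))\},\\
M^e(y)&=\{(z,s)\mid s\le0,\ \ F(y,z)-se\in-D,\ \ G_j(y,z)\le0\ (j\in E(y))\}.
\end{aligned}$$

DEFINITION 3.3 *The generalized Guignard constraint qualification (GGCQ) holds for $y\in C$ if*
$$M^e(y)\subseteq\overline{co}\,[T_2(P^e,(\bar x,0))(y,0)]\quad\text{for all }e\in\operatorname{ext}D.\tag{3}$$
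*The generalized Abadie constraint qualification (GACQ) holds if $K_1\subseteq T_1(Q^e,\bar x)$ for all $e\in\operatorname{ext}D$.*

Here $\overline{co}$ denotes the closed convex hull. Note that $K_2(0)=K_1$, and that $K_2(y)$ is the projection of $M^e(y)$ onto $\mathbb R^n$. Thus (3) is vacuous outside the set
$$C_0=\{y\in C\mid K_2(y)\ne\emptyset\}.$$
The next lemma shows that, for the Pareto order, (3) is exactly Aghezzaf's condition.

LEMMA 3.1 *Let $y\in C$. Condition (3) implies*
$$K_2(y)\subseteq\overline{co}\,[T_2(Q^e,\bar x)(y)]\quad\text{for all }e\in\operatorname{ext}D.\tag{4}$$
*If $D=\mathbb R^l_+$, then (3) and (4) are equivalent.*

Proof. Projecting (3) onto $\mathbb R^n$ gives (4).

Now let $D=\mathbb R^l_+$, let $e$ be the $i$-th unit vector, and fix $\sigma\ge0$. Suppose that $x^k$ and $t_k$ realize $z\in T_2(Q^e,\bar x)(y)$. The points
$$\big(x^k,\ f_i(x^k)-f_i(\bar x)+\tfrac12\sigma t_k^2\big)$$
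belong to $P^e$. By Taylor's formula,
$$(z,F_i(y,z)+\sigma)\in T_2(P^e,(\bar x,0))(y,0).$$
The map $z\mapsto(z,F_i(y,z)+\sigma)$ is affine, so it sends the closed convex hull in (4) into that in (3). Every element of $M^e(y)$ has this form with $z\in K_2(y)$ and some $\sigma\ge0$. Hence (4) implies (3). ■

The primal condition is proved by adapting the argument of Maeda (1994) and Aghezzaf (1999) to the sets $P^e$.

THEOREM 3.1 *Let $\bar x$ be a locally efficient solution of $(P)$, and let (GGCQ) hold for $y\in C$. Then*
$$F(y,z)=0\quad\text{for all }z\in K_2(y).\tag{5}$$
*In particular, if (GGCQ) holds for the zero direction, then $K_1=C$.*

Proof. Suppose that $z\in K_2(y)$ and $F(y,z)=-d$ with $d\in D\setminus\{0\}$. There are $e\in\operatorname{ext}D$ and $\tau>0$ with $d-\tau e\in D$. Then $(z,-\tau)\in M^e(y)$. By (2), the last coordinate is nonnegative on $T_2(P^e,(\bar x,0))(y,0)$, and hence on its closed convex hull. This contradicts (3). ■

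We turn to the dual condition.

THEOREM 3.2 *Let $\bar x$ be a locally efficient solution of $(P)$. Suppose that (GGCQ) holds for the zero direction and for all directions in a dense subset of $C_0$. Then every critical direction is served by a positive multiplier. More precisely:*

(a) *if $y\in C\setminus C_0$, then $q_\nu(y)>0$ for some $\nu\in\Lambda^+$;*

(b) *if $y\in C_0$, then $q_\nu(y)\le0$ for all $\nu\in\Lambda$, and $q_\nu(y)=0$ for some $\nu\in\mathcal M$.*

Proof. *Step 1: separation.* Let $y$ be either an element of $C\setminus C_0$, or an element of $C_0$ that satisfies (5). Put $\theta=1$ in the first case and $\theta=0$ in the second. Consider the polyhedral cones
$$\begin{aligned}
R&=\{(z,\tau)\mid\tau\ge0,\ \ \nabla g_j\,z+\tau\nabla^2g_j(y,y)\le0\ (j\in E(y))\},\\
S&=\{(\nabla f\,z+\tau\nabla^2f(y,y),\,-\theta\tau)\mid(z,\tau)\in R\}.
\end{aligned}$$
We claim that $S$ meets $-(D\times\mathbb R_+)$ only at the origin. Take $(z,\tau)\in R$ whose image lies in $-(D\times\mathbb R_+)$.

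If $\tau>0$, then $z/\tau\in K_2(y)$. So $\theta=0$, and the image is zero by (5). If $\tau=0$, then $y+\varepsilon z\in K_1$ for small $\varepsilon>0$. Theorem 3.1 gives $K_1=C$, so $\nabla f\,z=0$. The claim follows.

Separate $S$ strictly from a compact convex base of $-(D\times\mathbb R_+)$. This gives $\lambda\in\operatorname{int}D^*$ and $\rho>0$ such that
$$\lambda\cdot\nabla f\,z+\tau\big(\lambda\cdot\nabla^2f(y,y)-\rho\theta\big)\ge0\quad\text{for all }(z,\tau)\in R.$$
By Farkas' lemma, there is $\mu\in\mathbb R^m_+$, vanishing outside $E(y)$, for which
$$\nu=(\lambda,\mu)\in\Lambda^+\quad\text{and}\quad q_\nu(y)\ge\rho\theta.$$
This proves (a).

*Step 2: replacement by a member of $\mathcal M$.* Let $y\in C_0$ and $z\in K_2(y)$. By (1), every $\nu'=(\lambda',\mu')\in\Lambda$ satisfies
$$q_{\nu'}(y)=\lambda'\cdot F(y,z)+\sum_{j\in E(y)}\mu'_jG_j(y,z)\le0.\tag{6}$$
Suppose that $y$ also satisfies (5). Then the multiplier $\nu$ of Step 1 has $q_\nu(y)=0$. Let $I$ be its support.

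Since $\lambda\in\operatorname{int}D^*$ and $\nu^I$ has the same support as $\nu$, we have $\nu-\varepsilon\nu^I\in\Lambda$ for small $\varepsilon>0$. Applying (6) to $\nu-\varepsilon\nu^I$ and to $\nu^I$ gives $q_{\nu^I}(y)=0$.

*Step 3: density.* The set $\mathcal M$ is finite, and it is nonempty by Step 1 applied to $y=0$. By Theorem 3.1 and Step 2, the polynomial
$$\Pi(y)=\prod_{\nu\in\mathcal M}q_\nu(y)$$
vanishes on a dense subset of $C_0$. By continuity it vanishes on $C_0$. Together with (6), this proves (b). ■

REMARK 3.1 The proof uses (GGCQ) only through (5). For $D=\mathbb R^l_+$, the inclusion (4) for the single set $Q^i$ gives $F_i(y,\cdot)=0$ on $K_2(y)$. It therefore suffices to impose (4) for a set of indices whose affine functions $F_i(y,\cdot)$ span all the others. If $y\ne0$, the linear parts of these functions annihilate $y$, so at most $n$ indices are needed, however large $l$ is.

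One further first-order assumption removes the need for multipliers outside $\mathcal M$.

THEOREM 3.3 *Let the assumptions of Theorem 3.2 hold, together with (GACQ). Then at least one of the following statements is true:*

(i) *some $\nu\in\mathcal M$ satisfies $q_\nu(y)=0$ for all $y\in C$;*

(ii) *every critical direction is served by a member of $\mathcal M$ that generates an extreme ray of $\Lambda$.*

*In either case, there is a set $\mathcal M_0\subseteq\mathcal M$ such that*
$$1\le|\mathcal M_0|\le\binom{p}{\lfloor p/2\rfloor}\qquad\text{and}\qquad\max_{\nu\in\mathcal M_0}q_\nu(y)\ge0\quad\text{for all }y\in C.\tag{7}$$

Proof. If $\nu\in\Lambda\setminus\Lambda^+$, then $\lambda\cdot e=0$ for some $e\in\operatorname{ext}D$. Lemma 2.1 and (GACQ) give
$$q_\nu\le0\text{ on }C\quad\text{for all }\nu\in\Lambda\setminus\Lambda^+.\tag{8}$$

Next, let $\nu\in\Lambda^+$ generate an extreme ray of $\Lambda$, and let $I$ be its support. If the support of $\nu'\in\Lambda$ is contained in $I$, then $\nu\pm\varepsilon\nu'\in\Lambda$ for small $\varepsilon>0$. By extremality, $\nu'$ is a multiple of $\nu$. In particular, $\nu^I$ generates the same ray.

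Let $\mathcal M_1$ be the set of members of $\mathcal M$ that generate extreme rays. We have shown that $\mathcal M_1$ represents every extreme ray meeting $\Lambda^+$, and that the support of one member never contains the support of another. By Sperner's theorem (Sperner, 1928), such a family of subsets of a $p$-element set has at most $\binom{p}{\lfloor p/2\rfloor}$ members.

Consider the relatively open subset
$$U=\{y\in C\mid q_\nu(y)<0\text{ for all }\nu\in\mathcal M_1\}$$
of $C$, with $U=C$ if $\mathcal M_1$ is empty. If $U=\emptyset$, then (ii) holds and we take $\mathcal M_0=\mathcal M_1$.

Suppose that $U\ne\emptyset$, and let $y\in U$. By (8), $q_\nu(y)\le0$ for every extreme generator $\nu$ of $\Lambda$, and hence for every $\nu\in\Lambda$. Theorem 3.2(a) gives $y\in C_0$, and Theorem 3.2(b) gives $\Pi(y)=0$.

Since $C$ is a convex cone, $U$ contains a nonempty open subset of $\operatorname{span}C$. So $\Pi$ is the zero polynomial on $\operatorname{span}C$, and one of its factors $q_\nu$ must be zero there. This is (i), and we take $\mathcal M_0=\{\nu\}$. ■

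For the Pareto order, normalize the members of $\mathcal M$ by $\sum_i\lambda_i=1$. Theorem 3.3 then gives a positive lower bound for the weights $\lambda_i$ and an upper bound for $\mu$. Both bounds are independent of the direction and of the Hessians.

COROLLARY 3.1 *Under the assumptions of Theorem 3.3, a single positive multiplier serves all critical directions if $\operatorname{rank}\nabla f<l$ or if $p\le2$.*

Proof. We may assume that (ii) holds.

Suppose that $\nabla f^Td=0$ with $d\ne0$. For $\nu\in\mathcal M_1$, we have $\nu\pm\varepsilon(d,0)\in\Lambda$ for small $\varepsilon>0$, so $\nu$ is parallel to $(d,0)$. As $\Lambda$ is pointed, $|\mathcal M_1|=1$.

If $p\le2$, the only remaining case is $p=|\mathcal M_1|=2$. The two supports are then the two singletons in $E$. By (1), $E(y)=E$ for all $y\in C$, so $C$ is a subspace. The lemma of Yuan (1990) states that if the maximum of two quadratic forms is nonnegative on a subspace, then some convex combination of them is nonnegative there. The corresponding convex combination of the two multipliers is positive. ■

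For one objective and two active constraints, Yuan's lemma was used in this way by Baccari and Trad (2004).

In all examples, $\bar x=0$ and $D=\mathbb R^l_+$. When $l=1$, we have $Q^e=A$.

EXAMPLE 3.1 *The hypothesis of Theorem 3.2 is strictly weaker than Aghezzaf's.* Minimize $x_3$ subject to $-x_3\le0$ and $x_1x_2\le0$. Here
$$C=\{y\mid y_3=0\},\qquad C_0=\{y\in C\mid y_1y_2\le0\},$$
and $K_2(y)=C$ for $y\in C_0$. If $y=0$, or if $y\in C$ and $y_1y_2<0$, the closed convex hull in (4) is $\{z\mid z_3\ge0\}$. So Theorem 3.2 applies. For $y=(1,0,0)$, every $z\in T_2(A,0)(y)$ has $z_2\le0$, and (4) fails.

EXAMPLE 3.2 *The hypotheses of Theorem 3.3 do not imply proper efficiency.* Let $w(x)=x^7\sin(1/x)$, with $w(0)=0$, and minimize $(w,-w^3)$ on $\mathbb R$. The origin is efficient. A gain $|w|$ in the first objective costs only $|w|^3$ in the second, so the trade-offs are unbounded. Both $Q^1$ and $Q^2$ contain the points $\pm1/(k\pi)$. Hence $T_2(Q^i,0)(y)=\mathbb R$ for all $y$, and (GGCQ) and (GACQ) hold.

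EXAMPLE 3.3 *Exponential growth in (7) is unavoidable.* We take a product of examples of the classical type found in Anitescu (2000). Define three quadratic forms on $\mathbb R^2$ by
$$\varphi_a(r\cos\vartheta,r\sin\vartheta)=r^2\big(2\cos(2\vartheta-2\pi a/3)-1\big),\qquad a=1,2,3.$$
Their maximum is nonnegative. For each $a$, there is a unit vector $v^a$ at which $\varphi_a=-3$ and the other two forms vanish.

Minimize $\sum_{b=1}^Ns_b$ over $(u^b,s_b)\in\mathbb R^2\times\mathbb R$, $b=1,\dots,N$, subject to $\varphi_a(u^b)-s_b\le0$ for all $a$ and $b$. The origin is a minimizer, and $p=3N$. Every multiplier satisfies $\sum_a\mu_{ab}=\lambda$ for each $b$. Theorem 4.1(b) below therefore gives (GGCQ) and (GACQ).

Consider the $3^N$ critical directions with $s=0$ and $u^b=v^{a_b}$. A multiplier serves such a direction only if $\mu_{a_bb}=0$ for all $b$, so it serves at most $2^N$ of them. At least $(3/2)^{p/3}$ multipliers are thus needed. The case $N=1$ shows that $p\le2$ cannot be replaced by $p\le3$ in Corollary 3.1.

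## 4. Sufficient conditions for the constraint qualifications and for finiteness

We first extend to general cones the linear and Cottle-type conditions of Aghezzaf (1999, Theorem 4.1).

THEOREM 4.1 *Each of the following conditions implies (GACQ), and (GGCQ) for all critical directions:*

(a) *the functions $f$ and $g_j$, $j\in E$, are affine;*

(b) *every nonzero multiplier is positive.*

Proof. Fix $e\in\operatorname{ext}D$. In case (a), put $(h,\sigma)=(0,0)$. In case (b), choose $(h,\sigma)$ with
$$\nabla f\,h-\sigma e\in-\operatorname{int}D,\qquad\nabla g_j\,h<0\quad(j\in E).$$
Such a pair exists, since otherwise separation would give a nonzero multiplier with $\lambda\cdot e=0$.

Let $y\in C$, $(z,s)\in M^e(y)$ and $\varepsilon>0$. By Taylor's formula,
$$\big(\bar x+ty+\tfrac12t^2(z+\varepsilon h),\ \tfrac12t^2(s+\varepsilon\sigma)\big)\in P^e$$
for all small $t>0$. Letting $\varepsilon\to0$ gives (3). Taking $y=0$ and $s=0$ gives (GACQ), because $T_1(Q^e,\bar x)$ is closed. ■

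Next we derive (GACQ) from conditions on closed convex hulls. For $y\in C$ and $e\in\operatorname{ext}D$, put
$$K_2^e(y)=\{z\mid\lambda\cdot F(y,z)\le0\ (\lambda\in D^*\cap e^\perp),\ \ G_j(y,z)\le0\ (j\in E(y))\}.$$
We say that the *Kawasaki-type constraint qualification* (KCQ) holds for $y$ if
$$K_2^e(y)\subseteq\overline{co}\,[T_2(Q^e,\bar x)(y)]\quad\text{for all }e\in\operatorname{ext}D.\tag{9}$$
For the Pareto order, this is the second-order Guignard condition for the system defining each $Q^i$. It differs from (4) only in that the inequality $F_i(y,z)\le0$ is omitted on the left, and so it implies (4).

We need two lemmas.

LEMMA 4.1 *Suppose that the Hessians of $f$ and $g$ are Lipschitz near $\bar x$. Let $\nu\in\Lambda$, $e\in\operatorname{ext}D$ and $y\in C$ satisfy $\lambda\cdot e=0$ and $q_\nu(y)=0$. Then $B_\nu(y,\cdot)$ is bounded above on $\overline{co}\,[T_2(Q^e,\bar x)(y)]$.*

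Proof. There is $c>0$ such that $\psi_\nu(\bar x+v)\ge\frac12q_\nu(v)-c\|v\|^3$ for small $v$. Let $\bar x+v^k\in Q^e$, where $v^k=t_ky+\frac12t_k^2z+o(t_k^2)$. Since $q_\nu(y)=0$,
$$q_\nu(v^k)=t_k^3B_\nu(y,z)+o(t_k^3).$$
By Lemma 2.1, $\psi_\nu(\bar x+v^k)\le0$. Dividing by $t_k^3$ and passing to the limit gives $B_\nu(y,z)\le2c\|y\|^3$. This linear inequality in $z$ extends to the closed convex hull. ■

LEMMA 4.2 *Let $r_k(y)=B_k(y,y)$, $k=1,\dots,N$, where the $B_k$ are symmetric bilinear forms. Put $Z=\{y\in C\mid r_k(y)\le0\text{ for all }k\}$, and suppose that*
$$B_k(y,h)\le0\quad\text{whenever }y\in Z,\ r_k(y)=0,\ h\in C.\tag{10}$$
*Then $Z$ is a closed convex cone. Moreover, with $W=Z\cap(-Z)$ and $J=\{k\mid r_k=0\text{ on }W\}$:*

(a) *$r_k(h+w)=r_k(h)$ for all $k\in J$, $h\in C$ and $w\in W$;*

(b) *some $w_0\in W$ satisfies $r_k(w_0)<0$ for all $k\notin J$;*

(c) *$Z=\{y\in C\mid r_k(y)\le0\text{ for all }k\in J\}$.*

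Proof. Clearly $Z$ is a closed cone. Let $u,y'\in Z$. If $r_k(u)<0$, then $r_k(u+\tau y')<0$ for small $\tau>0$. If $r_k(u)=0$, then (10) gives
$$r_k(u+\tau y')=2\tau B_k(u,y')+\tau^2r_k(y')\le0\quad\text{for all }\tau\ge0.$$
Hence $u+\tau y'\in Z$ for small $\tau>0$.

For $y\in Z$, the largest interval starting at $0$ on which $y+\tau y'\in Z$ is closed. By the preceding argument it has no finite right endpoint. Thus $y+y'\in Z$. So $Z$ is convex and $W$ is a subspace.

For $k\in J$, apply (10) to $\pm w\in W$. This gives $B_k(w,h)=0$ for $h\in C$, which proves (a).

For $k\notin J$, the form $r_k$ is a nonzero, nonpositive polynomial on $W$. The product of these polynomials is nonzero at some $w_0\in W$, which proves (b).

Finally, let $y\in C$ satisfy $r_k(y)\le0$ for $k\in J$. By (a) and (b), $y+\tau w_0\in Z$ for large $\tau$. Adding $-\tau w_0\in Z$ gives $y\in Z$, which proves (c). ■

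THEOREM 4.2 *Let $\bar x$ be a locally efficient solution of $(P)$, and let the Hessians of $f$ and $g$ be Lipschitz near $\bar x$. Suppose that $D^*\cap e^\perp$ is polyhedral for every $e\in\operatorname{ext}D$. If (GGCQ) holds for the zero direction and (KCQ) holds for all nonzero critical directions, then (GACQ) holds.*

The assumption on $D$ is satisfied by polyhedral cones, by Lorentz cones, and by all our cones when $l\le3$.

Proof. By Theorem 3.1, $K_1=C$. Fix $e\in\operatorname{ext}D$. The cone $\{\nu\in\Lambda\mid\lambda\cdot e=0\}$ is polyhedral. Let $\nu^1,\dots,\nu^N$ generate it, put $B_k=B_{\nu^k}$, and define $r_k$ and $Z$ as in Lemma 4.2. By Farkas' lemma and (1),
$$Z=\{y\in C\mid K_2^e(y)\ne\emptyset\}.$$
Together with (9), this gives $Z\subseteq T_1(Q^e,\bar x)$. It remains to prove that $Z=C$.

*Step 1: convexity of $Z$.* Consider the closed convex cone
$$L=\{(h,s)\mid s\ge0,\ \ \nabla f\,h-se\in-D,\ \ \nabla g_j\,h\le0\ (j\in E)\}.$$
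Its intersection with $\{s=0\}$ is $C\times\{0\}$. We claim that
$$B_k(y,h)\le0\quad\text{whenever }y\in Z,\ r_k(y)=0,\ (h,s)\in L.\tag{11}$$
This is trivial for $y=0$. Otherwise take $z\in K_2^e(y)$. Then $z+\tau h\in K_2^e(y)$ for all $\tau\ge0$. By (9) and Lemma 4.1, $B_k(y,z+\tau h)$ is bounded above in $\tau$, and (11) follows.

In particular, (10) holds and Lemma 4.2 applies.

*Step 2: an outer estimate of the tangent cone.* With $W$ and $J$ as in Lemma 4.2, put
$$Y=\{(h,s)\in L\mid r_k(h)\le0\ (k\in J)\},\qquad Z'=Z\times\{0\},\qquad W'=W\times\{0\}.$$
The set $Y$ is a closed cone. By (2), Taylor's formula and Lemma 2.1, it contains $T_1(P^e,(\bar x,0))$. Hence (GGCQ) for the zero direction gives
$$C\times\{0\}\subseteq\overline{co}\,Y.$$
Applying (11) to $\pm w\in W$ shows that $r_k(h+w)=r_k(h)$ for $k\in J$ and $(h,s)\in L$. Since $L+W'=L$, it follows that $Y+W'=Y$. By Lemma 4.2(c),
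$$Y\cap\{s=0\}=Z'.$$

*Step 3: removal of the convex hull.* Let $y\in C$. By Step 2 and Carathéodory's theorem for cones,
$$(y,0)=\lim_{i\to\infty}\Big(w^i+\sum_{a=1}^{n+1}u^{i,a}\Big),\qquad w^i\in W',\quad u^{i,a}\in Y\cap(W')^\perp.$$
By orthogonality, both $w^i$ and $\sum_au^{i,a}$ converge. The last coordinates of the $u^{i,a}$ are nonnegative and their sum tends to zero, so each of them tends to zero.

Suppose that $\max_a\|u^{i,a}\|$ is unbounded. Divide by it and pass to a suitable subsequence. The limits $u^a$ lie in $Z'\cap(W')^\perp$, are not all zero, and have sum zero. Since $Z'$ is a convex cone, $-u^a=\sum_{b\ne a}u^b\in Z'$. Thus $u^a\in W'\cap(W')^\perp=\{0\}$ for every $a$, which is a contradiction.

The $u^{i,a}$ are therefore bounded, and along a subsequence they converge to elements of $Z'$. Hence $y\in W+Z+\dots+Z=Z$. ■

COROLLARY 4.1 *Let $D=\mathbb R^l_+$, let $\bar x$ be a locally efficient solution of $(P)$, and let the Hessians of $f$ and $g$ be Lipschitz near $\bar x$. If (KCQ) holds for all critical directions, then the conclusions of Theorem 3.3 hold. A single positive multiplier suffices if, in addition, $\operatorname{rank}\nabla f<l$ or $p\le2$.*

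Proof. Since $K_2(y)\subseteq K_2^e(y)$, Lemma 3.1 gives (GGCQ) for all critical directions. Theorem 4.2 gives (GACQ). Now apply Theorem 3.3 and Corollary 3.1. ■

In two cases, the same lemmas give a finite family without (KCQ) or (GACQ). We do not assert the bound (7) for this family.

THEOREM 4.3 *Let $D$ be polyhedral, let $\bar x$ be a locally efficient solution of $(P)$, and let the Hessians of $f$ and $g$ be Lipschitz near $\bar x$. Suppose that (GGCQ) holds for all critical directions, and that one of the following conditions is satisfied:*

(a) *$E=\emptyset$;*

(b) *$C$ is a subspace and $\operatorname{rank}\nabla f\le l-2$.*

*Then there is a finite set of positive multipliers such that every critical direction is served by one of them.*

Proof. By Theorem 3.2, $\Lambda^+\ne\emptyset$. In case (a), $C$ is a subspace and $\operatorname{rank}\nabla f\le l-1$. If the rank is $l-1$, then $\Lambda$ is a single ray and Theorem 3.2 gives the result. So it suffices to treat (b).

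As in the proof of Corollary 3.1, a positive extreme generator of $\Lambda$ would be parallel to $(d,0)$ for every nonzero $d\in\ker\nabla f^T$. This kernel has dimension at least two. Hence none of the extreme generators $\nu^1,\dots,\nu^N$ of the polyhedral cone $\Lambda$ is positive.

Put $B_k=B_{\nu^k}$, and define $r_k$ and $Z$ as in Lemma 4.2. Theorem 3.2 gives $Z=C_0$. Let $y\in Z$ and $r_k(y)=0$, and choose $e\in\operatorname{ext}D$ with $\lambda^k\cdot e=0$. By (4) and Lemma 4.1, $B_k(y,\cdot)$ is bounded above on the nonempty set $K_2(y)$. Since $K_2(y)+C\subseteq K_2(y)$, condition (10) holds.

By Lemma 4.2, $Z$ is a convex cone. It is also symmetric, because $C$ is a subspace. Thus $Z=W$.

Take $w_0$ as in Lemma 4.2(b). Theorem 3.2(b) gives $\nu^0\in\Lambda^+$ with $q_{\nu^0}(w_0)=0$. Any representation of $\nu^0$ as a nonnegative combination of the $\nu^k$ can involve only indices $k\in J$. So $J\ne\emptyset$. By Lemma 4.2(a), the forms $q_{\nu^0}$ and $r_k$, $k\in J$, are invariant on $C$ under translation by $W$.

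By Lemma 4.2(c), $\max_{k\in J}r_k$ is positive on the compact unit sphere of $C\cap W^\perp$. For small $\varepsilon>0$, the same is true of $\max_{k\in J}(r_k+\varepsilon q_{\nu^0})$. By homogeneity and invariance, this last function is nonnegative on $C$. The positive multipliers $\nu^k+\varepsilon\nu^0$, $k\in J$, form the required family. ■

The last two examples show the role of the hypotheses.

EXAMPLE 4.1 *In Theorem 4.2 and Corollary 4.1, Lipschitz continuity of the Hessians cannot be replaced by Hölder continuity with any exponent $\alpha\in(0,1)$.* On $\mathbb R^3$, minimize
$$f(x)=3\|x\|^{2+\alpha}-x_1x_2$$
subject to
$$\begin{aligned}
g_1(x)&=x_2^2-x_3^2-|x_3|^{2+\alpha}-|x_1|^{2+2\alpha}\le0,\\
g_{2,3}(x)&=\pm x_1x_3-\|x\|^{2+\alpha}\le0.
\end{aligned}$$
All the Hessians are locally $\alpha$-Hölder. A feasible $x$ with $\|x\|\le1$ satisfies $|x_2|\le2|x_3|+|x_1|^{1+\alpha}$, and hence $|x_1x_2|\le3\|x\|^{2+\alpha}$. So the origin is a local minimizer.

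All gradients vanish at the origin, and $C=\mathbb R^3$. The set $K_2^e(y)$ equals $\mathbb R^3$ for $y$ in
$$Z=\{y\mid y_2^2\le y_3^2,\ y_1y_3=0\},$$
and is empty otherwise.

Let $y\in Z\setminus\{0\}$, $z\in\mathbb R^3$ and $x=ty+\frac12t^2z$. For some $c>0$ and small $t>0$, we have $g_{2,3}(x)\le O(t^3)-ct^{2+\alpha}$. If $y_3\ne0$, the same estimate holds for $g_1$. If $y_3=0$, then $y_2=0$ and $y_1\ne0$, so $g_1(x)\le O(t^4)-ct^{2+2\alpha}$. Thus $T_2(A,0)(y)=\mathbb R^3$.

It follows that $Z\subseteq T_1(A,0)$. The convex hull of $Z$ is $\mathbb R^3$, so (KCQ) holds for the zero direction too, and hence for all directions.

For $y=(1,\delta,0)$ with $\delta>0$, however,
$$q_\nu(y)=2\delta(\mu_1\delta-\lambda).$$
A multiplier serving this direction must have $\mu_1/\lambda\ge1/\delta$. No finite family suffices, and by Theorem 3.3 (GACQ) fails.

EXAMPLE 4.2 *Aghezzaf's hypothesis alone does not give a finite family, even for polynomial data.* On $\mathbb R^4$, minimize $f(x)=x_3+x_4-x_1x_2$ subject to
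$$g_1(x)=x_2^2-x_1(x_3-x_4)\le0,$$
$$-x_3\le0,\qquad-x_4\le0,\qquad x_1^3-x_3\le0,\qquad-x_1^3-x_4\le0.$$
For feasible $x$, put $\sigma=x_3+x_4$. Then $|x_1|^3\le\sigma$ and $x_2^2\le|x_1|\sigma$, so $(x_1x_2)^2\le\sigma^2$. Hence the origin is a minimizer.

Here $C=\{y\mid y_3=y_4=0\}$. For $y\in C$, the set $K_2(y)$ equals $C$ if $y_2=0$, and is empty otherwise.

Given $(x_1,x_2)$ with $x_1\ne0$, put $\rho=|x_1|^3+x_2^2/|x_1|$. We obtain a feasible point by taking $(x_3,x_4)=(\rho,0)$ if $x_1>0$, and $(x_3,x_4)=(0,\rho)$ if $x_1<0$.

Let $y=(y_1,0,0,0)\ne0$ and $z\in C$. Apply this construction to
$$(x_1,x_2)=\big(ty_1+\tfrac12t^2z_1,\ \tfrac12t^2z_2\big).$$
Then $\rho=O(t^3)$, so $z\in T_2(A,0)(y)$.

Applying the construction to $(x_1,x_2)=t(\pm a,b)$, with $a>0$, shows that
$$(a,b,b^2/a,0)\quad\text{and}\quad(-a,b,0,b^2/a)$$
belong to $T_1(A,0)$. Their midpoint tends to $(0,b,0,0)$ as $a\to\infty$, and the choice $b=0$ gives $(\pm a,0,0,0)$. Thus $C\subseteq\overline{co}\,T_1(A,0)$, and (4) holds for every critical direction.

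For $y=(1,\delta,0,0)$ with $\delta>0$, we again have $q_\nu(y)=2\delta(\mu_1\delta-\lambda)$, so no finite family suffices. Consequently, (GACQ) cannot be omitted from Theorem 3.3, (KCQ) cannot be replaced by (GGCQ) in Corollary 4.1, and the rank condition cannot be omitted from Theorem 4.3(b).
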